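# On the Limits of Drift Cancellation in Federated Averaging with Many Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. explain the success of Federated Averaging (FedAvg) by a cancellation: when clients share a labeling rule, their drifts at the optimum average to zero as the number $M$ of clients grows, however many local steps they take. That argument needs a well-specified model. We ask how much local progress can be made without drift when the clients only share a minimizer and each holds $n$ samples. For ill-conditioned quadratic losses, the answer is $\Theta(n\min\{n,\log M\})$ local steps. A new local rule attains this by returning a signed combination of checkpoints from one epoch of SGD. No algorithm does better, even with arbitrary messages, any dimension-independent number of local gradient calls, and identically distributed clients. We obtain the minimax error after $T\le M^{1/3}$ rounds, up to absolute constants in the prefactor and the exponent. In particular, the familiar factor $\sqrt{\kappa/n}$ in the round complexity is not optimal. Adding clients reduces it, down to $\sqrt\kappa/n$ and no further.

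## 1 Introduction

In FedAvg [2], clients train a common model on their own data and a server averages the results. Local training saves communication, but it pulls each client toward its own empirical minimizer. Wang et al. [1] observed that only the average of these pulls matters. They measured it by the *average drift at optimum* $\rho$, and proved that when $\rho=0$, taking $H$ local steps divides the condition number $\kappa$ by $H$. They also gave a statistical reason for $\rho$ to be small. In linear regression with a shared labeling rule and $n$ samples per client, $\rho\to0$ as $M\to\infty$, for every $H$.

This reason depends on the residuals having mean zero conditionally on the inputs. If the model is misspecified, the residuals are only uncorrelated with the inputs. The clients may still agree on the best model, but local training now has a bias that survives averaging. This leads to our question:

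> *If clients agree only on the optimum, how many local steps' worth of progress can a round make without drift, and does the answer grow with the number of clients?*

One epoch of SGD suggests the answer $n$, and existing upper bounds have this form. Existing lower bounds lose powers of $\log M$, so they say nothing in the limit $M\to\infty$ studied in [1].

**Contributions.** We show that the answer is, up to constants,
$$H_M:=n\min\{n,\log(eM)\}.$$
In Section 3, we give an example with identical client distributions and noiseless shared labels in which the average drift stays comparable to the individual drifts. In Section 4, we propose the *extrapolated epoch*. It makes $n$ gradient calls, has zero expected drift, and contracts like $nk$ local steps for any $k\le n$, at the price of a variance factor $e^{O(k)}$. Theorem 1 shows that this trade-off is optimal among all local rules. In Section 5, Theorem 2 extends the conclusion to all algorithms by determining the minimax error. Its upper bound allows heterogeneous clients, and its lower bound uses homogeneous ones.

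The gain is asymptotic and our constants are not tuned. We do not claim a practical speed-up at current population sizes.

## 2 Preliminaries and Related Work

**Problem Formulation.** A sample $z$ defines a loss on $\mathbb R^d$,
$$f(w;z)=\tfrac12w^\top A_zw-b_z^\top w,\qquad \mu I\preceq A_z\preceq LI,\qquad \kappa=L/\mu .$$
Examples are ridge regression and least squares on a well-conditioned block of observations. Each of $M$ clients independently draws a distribution $\mathcal D_c$ from a population, and then $n$ i.i.d. samples from $\mathcal D_c$. Its objective $F_c$ is the mean of its sample losses. Throughout, $C\ge1$ denotes an absolute constant that may change from line to line.

**Assumption 1 (Shared Optimum).** There is a point $w^*$ with $\|w^*\|\le B$ such that $g_z:=\nabla f(w^*;z)$ satisfies $\mathbb E_{\mathcal D}\,g_z=0$ and $\mathbb E_{\mathcal D}\|g_z\|^2\le\sigma^2$ for every $\mathcal D$ in the population.

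The radius $B\ge\sigma/\mu$ is known and arbitrary, and it does not enter the rates. No similarity between the clients' Hessians is assumed.

**Update Rule of FedAvg.** Starting at $w$, client $c$ takes $H$ gradient steps of size $\eta$ on $F_c$ and reaches $w_c^{(H)}$. The server averages these points. Following [1], the pseudo-gradient and the average drift at optimum are
$$\mathcal G_c(w)=\frac{w-w_c^{(H)}}{\eta H},\qquad \rho=\Big\|\frac1M\sum_c\mathcal G_c(w^*)\Big\| .$$

**General Algorithms.** We use the intermittent communication model [3]. In each of $T$ rounds, every client makes at most $Q$ adaptive gradient queries to its own samples, with reuse allowed. All queries and answers are made public at the end of the round. Queries and the output $\hat w$ are arbitrary randomized functions of the available information. The minimax error is
$$\mathcal R_T=\inf_{Q<\infty}\ \sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{populations}}\ \mathbb E\|\hat w-w^*\|^2 .$$
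Thus $Q$ may depend on everything except $d$. Some such restriction is needed, since otherwise clients could upload their datasets.

**Theoretical Analysis of Local Updates.** For arbitrary quadratic clients, faster local training costs bias [4], and [5] finds the exact trade-off for spectral filters. For general convex clients, $\rho=0$ alone does not make local steps useful [6]. For i.i.d. data, the bias of one-shot averaging was studied in [7, 8].

The closest results have speed-up $n$. Lee et al. [9] minimize a randomly partitioned empirical loss in $\widetilde O(\sqrt{\kappa/n}\log(1/\epsilon))$ rounds, and match this up to logarithms within a class of first-order methods. Khaled et al. [10] analyze local SGD with server acceleration. Novoselov et al. [11] show that this combination is minimax for convex quadratics under interpolation, up to a factor $\log^2(eM)$. A similar factor appears in [12]. Our results show that, in our model, a growing dependence on $M$ is real, and they identify it.

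Several of our tools are borrowed.

- Extrapolation of iterates is classical; see [13], and [14] for FedAvg. The rescaled server recursion follows [15].
- Trading exponential variance for smaller bias through Chebyshev polynomials comes from distribution property estimation [16]. The rate $\max\{1/n,1/\sqrt{n\log M}\}$ for learning a population of coin biases [17] is the closest analogue of $H_M$.
- The lower bounds combine Bernoulli masks, as in [11, 12], with complex interpolation [18], low-degree analysis [19, 20], and Gaussian matrix query arguments [21].

## 3 Mismatch Between Shared Labeling and Drift Cancellation

### 3.1 Overview of the Existing Argument

For quadratic losses, $\mathcal G_c(w^*)=(I-P_c)\nabla F_c(w^*)$, where $P_c$ is a polynomial in the Hessian of $F_c$ [1]. The model of [1] has $\mathbb E[g_z\mid A_z]=0$. Conditioning on the Hessians then gives $\mathbb E\,\mathcal G_c(w^*)=0$ for every $H$. Letting $H\to\infty$, a single round reaches the centralized error $\sigma^2/(\mu^2nM)$.

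Under Assumption 1, the matrix $P_c$ and the gradient $\nabla F_c(w^*)$ can be correlated, because they are computed from the same samples.

### 3.2 Motivating Example: Shared Labels but No Cancellation

Let $d=1$ and $n\ge2$. On every client, the input is $x=\sqrt{n+1}$ with probability $1/n$ and $x=1$ otherwise. The label is $y=1/x$, and the loss is $\frac12(xw-y)^2$. Then $w^*=1/2$.

A client with $N\sim\mathrm{Bin}(n,1/n)$ large inputs has Hessian $1+N$ and gradient $(N-1)/2$ at $w^*$. So the gradient dissimilarity at $w^*$ is $\zeta\le1/2$. With $\eta=1/(n+1)$ and $H=n+1$,
$$\mathcal G_c(w^*)=\psi(N)\,\frac{N-1}2,\qquad \psi(N)=\frac{1-(1-\eta(1+N))^{H}}{1+N}.$$
The function $\psi$ is nonincreasing, with $\psi(0)\ge1-1/e$ and $\psi(1)\le1/2$. Since $\mathbb EN=1$, almost surely
$$\lim_{M\to\infty}\rho=\tfrac12\,\mathbb E\big[(\psi(1)-\psi(N))(N-1)\big]\ge\tfrac12\,\mathbb P(N=0)\big(\psi(0)-\psi(1)\big)\ge\zeta/31 .$$
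Averaging gains at most a constant factor, for every $n$.

## 4 Proposed Local Update

We first state what is required of a replacement for local gradient descent. A *local rule* is any measurable function $\Psi(w)$ of the current model and a client's $n$ samples.

**Definition 1 (Drift-Free Rule).** A local rule is *drift-free with speed-up $H>0$ and variance factor $V$* if, for every sample distribution and every $w$,
$$\|\mathbb E\Psi(w)-w^*\|\le\Big(1-\frac H\kappa\Big)\|w-w^*\|,\qquad \mathbb E\|\Psi(w)-w^*\|^2\le V\Big(\|w-w^*\|^2+\frac{n\,\mathbb E\|g_z\|^2}{L^2}\Big).$$
Here $w^*$ minimizes the expected loss. For $V=\infty$, the second condition is dropped.

The pseudo-gradient $\frac LH(w-\Psi(w))$ of such a rule satisfies $\mathbb E\rho^2\le Vn\sigma^2/(H^2M)$. So the cancellation of [1] is restored, and a large population can afford a large $V$.

Let $U_k$ be the Chebyshev polynomial of the second kind, and define weights $a_j$ by
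$$\Phi_k(x)=\frac{U_k(\sqrt x)^2}{(k+1)^2}=\sum_{j=0}^ka_jx^j .$$
The weights sum to one.

**Definition 2 (Extrapolated Epoch).** Fix $\gamma>0$ and integers $m,k\ge1$. A *visit* to a sample consists of $\lceil\gamma L\rceil$ gradient steps on its loss, each of size $\gamma/\lceil\gamma L\rceil$. Starting at $w_0=w$, visit $km$ unused samples in turn, and let $w_j$ be the model after $jm$ visits. Return $\Psi(w)=\sum_{j=0}^ka_jw_j$.

For $\gamma=1/L$, the visits are ordinary SGD steps. Then $k=1$ is one epoch of local SGD, and $k=2$ returns $(w_0-8w_1+16w_2)/9$. Values $\gamma>1/L$ accept some drift in exchange for speed, which is useful when rounds are scarce.

**Lemma 1.** *Let $s=mk^2$ and suppose $\gamma\mu s\le1$. There are a symmetric matrix $J$ and a vector $u$, independent of $w$, with*
$$\frac{\gamma\mu s}{16}I\preceq J\preceq I,\qquad \|u\|^2\le s\gamma^2\sigma^2\,\mathbf 1\{\gamma>1/L\},$$
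*such that $v=w-w^*$ and $\Delta=w-\Psi(w)$ satisfy*
$$\mathbb E\Delta=Jv-J^{1/2}u,\qquad \mathbb E\|\Delta\|^2\le32\cdot81^k\big(v^\top Jv+km\gamma^2\sigma^2\big).$$
*This holds both conditionally on the client's distribution and for a random client.*

With $m=\lfloor n/k\rfloor$, we have $s\in[nk/2,nk]$. The next theorem shows that no other rule does better. All proofs are in the Appendix.

**Theorem 1 (Optimal Drift-Free Speed-Up).** *Let $e^9\le V\le\infty$ and $\kappa\ge20\,n\min\{n,\log V\}$. The largest speed-up of a drift-free local rule with variance factor $V$ is*
$$\Theta\big(n\min\{n,\log V\}\big).$$
*The extrapolated epoch attains it with at most $n$ gradient calls. The converse holds already for $d=1$.*

## 5 Convergence Analysis

Theorem 1 concerns a single stateless rule. A general algorithm could use control variates, tolerate some drift, or select the clients with the luckiest samples. We now show that none of this improves on $H_M$.

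### 5.1 Main Results

**Theorem 2 (Minimax Error).** *Suppose $\kappa\ge20H_M$ and $M\ge T^3$. Then*
$$\frac{\sigma^2}{C\mu^2}\left(\frac1{nM}+\frac{e^{-CT\sqrt{H_M/\kappa}}}{H_MT^2}\right)\le\mathcal R_T\le\frac{C\sigma^2}{\mu^2}\left(\frac1{nM}+\frac{e^{-T\sqrt{H_M/\kappa}/C}}{H_MT^2}\right).$$
*The upper bound is attained by extrapolated epochs with server momentum. Each client takes part at most once and sends one vector, and the server only uses averages. The lower bound holds for all $M,T$ and all $\kappa\ge20n$, with identically distributed clients.*

**The Effects of the Number of Clients.** Beyond shrinking the statistical term, more clients also speed up the optimization. This effect saturates at $M\approx e^n$. From there on, the second term is of order
$$\frac{\sigma^2}{\mu^2n^2T^2}\,e^{-\Theta(nT/\sqrt\kappa)} .$$
Its exponent is that of $nT$ exact accelerated gradient steps on the population loss. With infinitely many clients, a round is therefore worth $n$ such steps, whereas speed-up $n$ corresponds to $\sqrt n$ of them.

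**The Effects of Misspecification.** For $T=1$, the minimax error is $\Theta(\sigma^2/(\mu^2H_M))$. In the well-specified model of Section 3.1, averaging divides a single client's error by $M$. Under Assumption 1, the best possible divisor is $\min\{n,\log(eM)\}$. The hard instance is least squares with input $X=A_z^{1/2}$ and noiseless label $X^{-1}b$ for a fixed vector $b$. So shared labeling does not remove this loss. Heterogeneity, on the other hand, does not change the minimax rate.

**Corollary 1 (Rounds to Match Centralized Training).** *There are absolute constants $C_0,M_0$ with the following property. If $\kappa\ge20H_M$ and $M\ge\max\{\kappa^2,M_0\}$, then the least $T$ with $\mathcal R_T\le C_0\sigma^2/(\mu^2nM)$ is*
$$\Theta\left(\sqrt{\frac{\kappa\log M}{n}}+\frac{\sqrt\kappa\,\log M}{n}\right).$$

| Work | Setting | Speed-up attained | Proved limit |
|---|---|---|---|
| Wang et al. [1] | well-specified regression | any $H\le\kappa$ | none |
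| Lee et al. [9] | randomly partitioned empirical loss | $n$, up to logarithms | $n\cdot\mathrm{polylog}(\kappa,n,M)$ |
| Novoselov et al. [11] | convex quadratic, interpolation | $n$ | $n\log^2(eM)$ |
| This paper | quadratic, shared optimum | $n\min\{n,\log(eM)\}$ | $n\min\{n,\log(eM)\}$ |

*Table 1: The speed-up is the factor by which local work divides the sample smoothness in the convergence rate. The settings differ. For [11], $n$ is the number of fresh samples per client and round.*

### 5.2 Extensions

(1) *Rank-One Samples.* For $\gamma\le1/L$, the proof of Lemma 1 only uses $0\preceq A_z\preceq LI$ and $\mathbb E_{\mathcal D}A_z\succeq\mu I$. So Theorem 1 also holds for ordinary linear regression with bounded inputs and arbitrary misspecification.

(2) *Function Values.* In the hard instance for the second term of Theorem 2, the vector $b$ is public, so a gradient determines the value $f(w;z)$. The first term is statistical. Hence access to these values does not change the theorem.

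## 6 Concluding Remarks

When the model is well specified, averaging protects any amount of local training. When clients only share an optimum, it protects $\Theta(n\min\{n,\log M\})$ steps, and a reweighted epoch of SGD reaches this limit. Our results leave open the sharp rate for $M<T^3$ and for $\kappa<20H_M$. They also leave open whether more clients save rounds for non-quadratic losses, where the mean SGD iterate no longer follows a linear recursion.

---

## A Proof of Lemma 1

**The weights.** The recurrence $U_{k+1}=2xU_k-U_{k-1}$ shows that the absolute coefficients of $U_k$ sum to at most $3^k$. Hence $\sum_j|a_j|\le9^k$. We claim that $\varphi(y):=1-\Phi_k(1-y)$ satisfies
$$\tfrac18\min\{1,k^2y\}\le\varphi(y)\le\min\{1,k^2y\},\qquad y\in[0,1].\tag{1}$$
Write $y=\sin^2t$ with $t\in[0,\pi/2]$. Then
$$\varphi(y)=1-\frac{\sin^2((k+1)t)}{(k+1)^2\sin^2t}=\frac2{(k+1)^2}\sum_{i,j=0}^k\sin^2((i-j)t).$$
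The mean of $(i-j)^2$ over these pairs is $k(k+2)/6$. So the upper bound follows from $|\sin jt|\le|j|\sin t$. If $kt\le\pi/2$, then $\sin x\ge2x/\pi$ gives $\varphi(y)\ge4k^2y/(3\pi^2)\ge k^2y/8$. Otherwise $k\ge2$ and $(k+1)\sin t\ge k\sin\frac\pi{2k}\ge\sqrt2$, so $\varphi(y)\ge1/2$.

**The mean.** Fix $\mathcal D$, and let $H_0=\lceil\gamma L\rceil$ and $\eta=\gamma/H_0$. A visit maps the error $v$ to
$$(I-\Gamma_z)v-\gamma(I-P_z)g_z,$$
where
$$\Gamma_z=I-(I-\eta A_z)^{H_0},\qquad P_z=\frac1{H_0}\sum_{h=0}^{H_0-1}\big[I-(I-\eta A_z)^h\big].$$
These matrices commute and satisfy $0\preceq P_z\preceq\Gamma_z\preceq I$. Also $P_z=0$ if $\gamma\le1/L$.

Put $\Gamma=\mathbb E\Gamma_z\succeq(1-e^{-\gamma\mu})I$ and $r=\gamma\,\mathbb E[P_zg_z]$. Since $P_z^2\preceq\Gamma_z$, Cauchy–Schwarz gives $\langle x,r\rangle\le\gamma\sigma\|\Gamma^{1/2}x\|$ for all $x$. Hence $\|\Gamma^{-1/2}r\|\le\gamma\sigma$.

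Each visit uses an independent sample, so the mean error after $i$ visits is $(I-\Gamma)^iv+[I-(I-\Gamma)^i]\Gamma^{-1}r$. Setting $Y=I-(I-\Gamma)^m$ and $J=\varphi(Y)$, we obtain
$$\mathbb E\Delta=Jv-J^{1/2}u,\qquad u=J^{1/2}\Gamma^{-1}r .$$
By (1), $J\preceq I$ and $J\preceq k^2Y\preceq s\Gamma$, which gives the bound on $u$. Moreover, $Y\succeq(1-e^{-\gamma\mu m})I\succeq\frac12\gamma\mu mI$. So (1) also gives the lower bound on $J$.

**The second moment.** Write $w_j-w^*=\Pi v+\nu$, where $\Pi$ is the product of the contractions $I-\Gamma_z$ and $\nu$ is the error of the run started at $w^*$. Since $\|\Pi\|\le1$ and $1-(1-y)^j\le8\varphi(y)$,
$$\mathbb E\|v-\Pi v\|^2\le2v^\top[I-(I-Y)^j]v\le16\,v^\top Jv .$$
For $\nu$, set $R_z=I-(I-P_z)(I-\Gamma_z)$, so that $R_z^2\preceq R_z\preceq I-(I-\Gamma_z)^2$. Using $\mathbb Eg_z=0$, one visit from a given $\nu$ yields
$$\mathbb E\|\nu^+\|^2\le\mathbb E\|(I-\Gamma_z)\nu\|^2+2\gamma\,\mathbb E\langle R_z\nu,g_z\rangle+\gamma^2\sigma^2\le\|\nu\|^2+2\gamma^2\sigma^2 .$$
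Thus $\mathbb E\|w-w_j\|^2\le32v^\top Jv+4km\gamma^2\sigma^2$. Minkowski's inequality for $\Delta=\sum_ja_j(w-w_j)$ gives the stated bound.

**A random client.** Let $\bar J$ be the mean of $J$ over $\mathcal D$. By Cauchy–Schwarz as above, $\mathbb E[J^{1/2}u]=\bar J^{1/2}\bar u$ with $\|\bar u\|^2\le\mathbb E\|u\|^2$. All claims then hold for $\bar J$ and $\bar u$. ∎

## B Proof of Theorem 1

### B.1 Preliminaries

Let $\mathcal H_T$ be the span of the real functions of $\xi\in\{0,1\}^{M\times n}$ that depend on at most $T$ rows. Let $\mathbb E_p$ denote expectation under i.i.d. Bernoulli$(p)$ entries. For $h\in\mathcal H_T$, the mean $\mathbb E_ph$ is a polynomial in $p$ of degree at most $nT$, which we extend to complex $p$. For $1\le\ell\le n$, put
$$p_0=\frac\ell{2n},\qquad p(\omega)=p_0\Big(1-\frac{\omega+\omega^{-1}}2\Big).$$
The unit circle is mapped onto $[0,2p_0]\subseteq[0,1]$.

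**Lemma 2 (Growth Bounds).** *Let $|\omega|=4$.*

*(a) A polynomial $q$ of degree $D$ satisfies $|q(p(\omega))|\le4^D\max_{[0,1]}|q|$.*

*(b) Every $h\in\mathcal H_T$ satisfies $|\mathbb E_{p(\omega)}h|^2\le(M+1)^Te^{5\ell T}\,\mathbb E_{p_0}h^2$.*

*Proof.* For (a), apply the maximum principle to $\omega^{-D}q(p(\omega))$ outside the unit disc.

For (b), let $p=p(\omega)$, so $|p-p_0|\le17p_0/8$. Write the likelihood ratio of row $c$ relative to $p_0$ as
$$1+\lambda_c=\prod_{i=1}^n\Big(1+\frac{(p-p_0)(\xi_{ci}-p_0)}{p_0(1-p_0)}\Big).$$
Under $p_0$, the $\lambda_c$ are independent and centered, and
$$\mathbb E_{p_0}|\lambda_c|^2\le\Big(1+\frac{|p-p_0|^2}{p_0(1-p_0)}\Big)^n\le e^{5\ell}.$$
Expand the polynomial identity $\mathbb E_ph=\mathbb E_{p_0}[h\prod_c(1+\lambda_c)]$. Products of more than $T$ factors $\lambda_c$ are orthogonal to $h$. The remaining products are mutually orthogonal, and there are at most $(M+1)^T$ of them. Cauchy–Schwarz finishes the proof. ∎

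We also use Hadamard's three circles theorem. If $E$ is analytic on $1\le|\omega|\le4$ and bounded by $K_1$ and $K_4$ on the two boundary circles, then $|E(\omega)|\le K_1^{1-t}K_4^t$ with $t=\log_4|\omega|$.

### B.2 Main Proof

**Attainment.** Take $\gamma=1/L$, $k=\min\{n,\lfloor\frac19\log V\rfloor\}$ and $m=\lfloor n/k\rfloor$. Then $s\le\kappa$. Lemma 1 gives $u=0$, speed-up $s/16\ge nk/32$, and variance factor at most $66\cdot81^k\le V$.

**Converse.** Let $\ell=\min\{n,\log V\}$ and $\theta=1/(\kappa-1)\le1/(8n\ell)$. In dimension one, take $A_z=\mu(1+\xi/\theta)$ with $\xi\sim\mathrm{Bernoulli}(p)$, and $b_z=\mu$. The minimizer is $w^*_p=\theta/(\theta+p)$. Define
$$q(p)=1-\frac{\theta+p}\theta\,\mathbb E_p\Psi(0).$$
This polynomial has degree at most $n+1$ and $q(-\theta)=1$. By Definition 1, $|q|\le1-H/\kappa$ on $[0,1]$.

We claim that $|q(p(\omega))|\le e^{C\ell}$ for $|\omega|=4$. If $\ell=n$, this is Lemma 2(a). Otherwise $V=e^\ell$. Since $\mathbb E_{p_0}g_z^2\le L^2p_0(w_{p_0}^*)^2$, Definition 1 gives $\mathbb E_{p_0}\Psi(0)^2\le C\ell e^\ell(w^*_{p_0})^2$. The claim then follows from Lemma 2(b) with $M=T=1$, together with $|\theta+p(\omega)|\le4(\theta+p_0)$.

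By the three circles theorem, $|q(p(\omega))|\le C$ for $1\le|\omega|\le e^{1/\ell}$. The image of this annulus is a filled ellipse with a focus at $0$. It contains the disc around $0$ of radius $p_0(\cosh(1/\ell)-1)\ge1/(4n\ell)$. Cauchy's estimate gives $|q'|\le Cn\ell$ on $[-\theta,0]$. Therefore
$$H/\kappa\le q(-\theta)-q(0)\le Cn\ell\theta,$$
and so $H\le Cn\ell$. ∎

## C Proof of Theorem 2: Upper Bound

In this appendix, the *error* of a random point $w$ means $\frac{\mu^2n}{\sigma^2}\mathbb E\|w-w^*\|^2$.

### C.1 Preliminaries

A *stage* has parameters $(\gamma,k,N)$, where $k\le n$, $m=\lfloor n/k\rfloor$, $s=mk^2$ and $\gamma\mu s\le1$. It lasts $\tau=\lceil32/\sqrt{\gamma\mu s}\rceil$ rounds. In round $t=0,\dots,\tau-1$, the server averages the extrapolated epochs of $\lfloor N/\tau\rfloor$ unused clients, all started at $w^{(t)}$. Calling this average $\bar\Psi_t$, it sets
$$w^{(t+1)}=\frac{2(t+1)}{t+2}\,\bar\Psi_t-\frac t{t+2}\,w^{(t-1)} .$$

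**Lemma 3 (One Stage).** *If $N\ge512\cdot81^k\tau^2$, a stage turns error $E$ into error at most*
$$\frac E{16}+C\gamma\mu n\,\mathbf 1\{\gamma>1/L\}+\frac{C\,81^k}N .$$

*Proof.* Take $J,u$ from Lemma 1 for a random client. Let $V_k=32\cdot81^k$ and $q=\lfloor N/\tau\rfloor\ge8V_k\tau$, and write $\|x\|_J^2=x^\top Jx$. Condition on $w^{(0)}$, and put $y_t=(t+1)(w^{(t)}-w^*)$ with $y_{-1}=0$. Then
$$y_{t+1}=2(I-J)y_t-y_{t-1}+2(t+1)J^{1/2}u+2\varepsilon_t,$$
where the $\varepsilon_t$ are martingale differences with
$$\mathbb E\|\varepsilon_t\|^2\le\frac{V_k}q\big(\mathbb E\|y_t\|_J^2+\tau^2n\gamma^2\sigma^2\big).$$
Writing $U_t$ for $U_t(I-J)$, the solution is
$$y_t=U_ty_0+\big((t+1)I-U_t\big)J^{-1/2}u+2\sum_{i<t}U_{t-1-i}\,\varepsilon_i .$$
For $x\in[0,1]$, we have $|U_t(x)|\le t+1$ and $(1-x)U_t(x)^2\le1$. Hence $X=\max_{t\le\tau}\mathbb E\|y_t\|_J^2$ satisfies
$$X\le2\|y_0\|^2+8(\tau+1)^2\|u\|^2+\frac{4V_k\tau}q\big(X+\tau^2n\gamma^2\sigma^2\big).$$
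The coefficient of $X$ on the right is at most $1/2$. With $\delta=\gamma\mu s/16$, it follows that
$$\mathbb E\|w^{(\tau)}-w^*\|^2\le\frac X{\delta(\tau+1)^2}\le\frac{4\|y_0\|^2}{\delta\tau^2}+\frac{16\|u\|^2}\delta+\frac{8V_k\tau n\gamma^2\sigma^2}{q\delta}.$$
Now use $64\le\delta\tau^2\le C$, $q\tau\ge N/2$, $s\ge n/2$, and the bound on $\|u\|$. ∎

**Lemma 4 (The First Round).** *For each integer $1\le k\le n$, one round with $N$ clients achieves error at most $C(1/k+e^{8k}/N)$.*

*Proof.* Let $m=\lfloor n/k\rfloor$ and $a=\sigma/(\mu\sqrt m)$. Each client first runs gradient descent from $0$, with step $1/L$, on the mean loss of $m$ samples. It takes $H$ steps, where $(1-1/\kappa)^HB\le a$. The result is at root mean square distance at most $2a$ from $w^*$.

Next, for $i=1,\dots,i_0$, the client applies 22 successive extrapolated epochs with parameters $\gamma=1/(\mu m4^i)$, $m$ and $2^i$, always on unused samples. Here $i_0\ge0$ is the largest integer with $1+22(2^{i_0+1}-2)\le k$. So at most $n$ samples are used, and $2^{i_0}\ge k/88$.

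Condition on $\mathcal D$, and let $\beta_i$ be the norm of $\mathbb E[w-w^*]$ after level $i$. At this level, Lemma 1 gives $J\succeq I/16$ and $\|J^{-1/2}u\|\le4a2^{-i}$. Since $(15/16)^{22}\le1/4$,
$$\beta_i\le\beta_{i-1}/4+4a2^{-i}.$$
By induction, $\beta_i\le8a2^{-i}$. Thus $\beta_{i_0}^2\le C\sigma^2/(\mu^2nk)$.

By Lemma 1, an epoch at level $i$ multiplies $\max\{a^2,\mathbb E\|w-w^*\|^2\}$ by at most $130\cdot81^{2^i}\le1000^{2^i}$. The final second moment is therefore at most $4a^21000^k\le8e^{8k}\sigma^2/(\mu^2n)$. Averaging $N$ independent clients proves the claim. ∎

### C.2 Main Proof

If $M$ is below an absolute constant, Lemma 4 with $k=1$ suffices. So assume $M$ is large, and set
$$K=\min\{n,\lfloor\tfrac1{48}\log M\rfloor\},\qquad S=\lfloor n/K\rfloor K^2,\qquad \tau_*=\sqrt{\kappa/S},\qquad x=T/\tau_* .$$
Then $e^{8K}\le M^{1/6}$, $H_M/C\le S\le H_M$ and $\tau_*\ge1$. It suffices to reach error $C/M+Ce^{-x/C}/(KT^2)$.

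The first round applies Lemma 4 with $k=K$ and $\lfloor M/2\rfloor$ clients, giving error $C/K$. The stage with index $j$ will use $N_j=\lfloor M/(4j^2)\rfloor$ further clients, and $\sum_jN_j\le M/2$. All stages below have $j\le C\log M$, $k\le K$ and $\tau\le T\le M^{1/3}$. So the hypothesis of Lemma 3 holds for large $M$.

**Many rounds.** Consider stages indexed backward by $j=j_0,\dots,1$, where $j_0=\lceil\log_{16}M\rceil$. Use $\gamma=1/L$ and $k_j=\min\{K,\lceil j/7\rceil\}$. Since $81^{k_j}\le81\cdot2^j$, the final error is at most
$$C16^{-j_0}+\frac CM\sum_{j\ge1}16^{-j}2^jj^2\le\frac CM .$$
The total number of rounds is at most
$$1+C\sqrt{\kappa/n}\sum_{j\le j_0}\big(K^{-1/2}+j^{-1/2}\big)\le C_1\tau_*\log M$$
for an absolute constant $C_1$. This settles the case $x\ge C_1\log M$.

**Few rounds.** Let $x<C_1\log M$. Run stages $j=1,2,\dots$ with $k=K$ and $\gamma_j=\max\{4^{-j}/(\mu S),1/L\}$. Stage $j$ lasts $\lceil32\min\{2^j,\tau_*\}\rceil$ rounds. Let $j_1\ge0$ be the number of stages that fit into $T-1$ rounds. Then $j_1\le\log_2T+x\le C\log M$.

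The middle term in Lemma 3 is at most $C4^{-j}/K$ if $2^j<\tau_*$, and zero otherwise. So the final error is at most
$$\frac CK\,16^{-j_1}\min\{4^{j_1},\tau_*^2\}+CM^{-5/6}\log^2M .\tag{2}$$
Because the next stage does not fit, $T\le C\sum_{j\le j_1+1}\min\{2^j,\tau_*\}$. There are two cases.

- If $2^{j_1}\le\tau_*$, then $T\le C2^{j_1}$ and $x\le C$. The first term of (2) is at most $C/(KT^2)$.
- Otherwise $x\le C(1+j_1-\log_2\tau_*)$. The first term is at most $C16^{-x/C}/(K\tau_*^2)=Cx^216^{-x/C}/(KT^2)$.

In both cases it is at most $Ce^{-x/C}/(KT^2)$. Since $KT^2\le M^{2/3}\log M$, the second term of (2) is at most
$$\frac{CM^{-1/7}}{KT^2}\le\frac{Ce^{-x/(7C_1)}}{KT^2}.$$
The number of gradient calls never depends on $d$. ∎

## D Proof of Theorem 2: Lower Bound

Throughout this appendix, $\ell=\min\{n,\log(eM)\}$, so $H_M=n\ell$.

### D.1 Preliminaries

**Lemma 5 (A Scalar Problem).** *Let $0<\theta\le\ell/(8n)$. There is a finitely supported distribution $\pi$ on $[0,1]$ such that every $h\in\mathcal H_T$ satisfies*
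$$\mathbb E_{p\sim\pi}\mathbb E_p\Big(h(\xi)-\frac\theta{\theta+p}\Big)^2\ge\epsilon_*:=\frac1C\,e^{-CT\sqrt{n\ell\theta}} .$$

*Proof.* We first bound the worst case over $p$. Fix $h$, let $\epsilon^2$ be its largest mean squared error over $p\in[0,1]$, and assume $\epsilon\le1$. Then $\mathbb E_ph^2\le4$ on $[0,1]$. For $|\omega|=4$, we get $|\mathbb E_{p(\omega)}h|\le2e^{3\ell T}$, from Lemma 2(a) if $\ell=n$ and from Lemma 2(b) otherwise.

Choose $r\in(1,2]$ with $(r-1)^2/(2r)=\theta/p_0$, which is possible since $\theta/p_0\le1/4$. Then $p(r)=-\theta$. Define
$$E(\omega)=\frac{\omega-r}{1-r\omega}\Big(\mathbb E_{p(\omega)}h-\frac\theta{\theta+p(\omega)}\Big)=\frac{\omega-r}{1-r\omega}\,\mathbb E_{p(\omega)}h-\frac{(r-1)^2\omega}{(1-r\omega)^2}.$$
This function is analytic on $1\le|\omega|\le4$, where $|\omega-r|\le|1-r\omega|$. It is bounded by $\epsilon$ on the inner circle and by $3e^{3\ell T}$ on the outer one. Also $|E(r)|=r/(r+1)^2\ge2/9$. With $t=\log_4r\le1/2$, the three circles theorem gives
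$$2/9\le\epsilon^{1/2}\big(3e^{3\ell T}\big)^t .$$
Since $\log r\le(r-1)/\sqrt r=2\sqrt{n\theta/\ell}$, we conclude that $\epsilon^2\ge2\epsilon_*$ for a suitable $C$.

For each $p$, consider the set of $h\in\mathcal H_T$ whose mean squared error at $p$ is at most $\epsilon_*$. These sets are closed, the one for $p=1/2$ is compact, and their intersection is empty. So finitely many of them have empty intersection. If the maximum of finitely many convex functions is everywhere at least $\epsilon_*$, then, by hyperplane separation, so is some convex combination of them. Its weights define $\pi$. ∎

### D.2 The Hard Instance

Set
$$\theta=\max\Big\{\frac5{2\kappa},\frac1{8H_MT^2}\Big\},\qquad \beta^2=\frac{\theta\sigma^2}{2\mu^2}.$$
Since $\kappa\ge20n$, Lemma 5 applies. Fix $p_1,\dots,p_{d_0}\in[0,1]$ and a matrix $O\in\mathbb R^{d\times d_0}$ with orthonormal columns. Every client draws samples from the same distribution:
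$$A_z=2\mu\Big(I+\frac1\theta\,OD_zO^\top+\frac16W_z\Big),\qquad b_z=b:=\frac{2\mu\beta}{\sqrt{d_0}}\,O\mathbf 1 .$$
Here $D_z$ is diagonal with independent Bernoulli$(p_j)$ entries. The matrix $W_z$ is an independent GOE matrix, with variance $1/d$ off the diagonal and $2/d$ on it, conditioned on $\|W_z\|\le3$.

We have $\mu I\preceq A_z\preceq(3+2/\theta)\mu I\preceq LI$. Since $\mathbb EW_z=0$, the minimizer is
$$w^*=\beta Oy,\qquad y_j=\frac1{\sqrt{d_0}}\cdot\frac\theta{\theta+p_j}.$$
Thus $\|w^*\|\le\beta\le B$, and
$$\mathbb E\|g_z\|^2\le4\mu^2\beta^2\Big(\max_p\frac p{(\theta+p)^2}+\frac14\Big)=\mu^2\beta^2\Big(\frac1\theta+1\Big)\le\sigma^2 .$$
So Assumption 1 holds.

Let $\xi^j\in\{0,1\}^{M\times n}$ collect the $j$-th diagonal entries of all the $D_z$, with one row per client. Define
$$\mathcal S_t=\{(h(\xi^j))_{j\le d_0}:h\in\mathcal H_t\}\subseteq\mathbb R^{d_0}.$$
Let $\mathcal S_{t,c}$ be the smallest subspace that contains $\mathcal S_{t-1}$ and is invariant under the matrices $D_z$ of client $c$. Then $\mathcal S_0=\mathrm{span}(\mathbf 1)$ and $\mathcal S_{t,c}\subseteq\mathcal S_t$.

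**Lemma 6 (Rounds Bound the Degree).** *Fix $Q$, the $p_j$ and all the $D_z$. Let $O$ be uniformly random. As $d\to\infty$, uniformly over algorithms,*
$$\mathbb E\|\hat w-w^*\|^2\ge\beta^2\operatorname{dist}(y,\mathcal S_T)^2-o(1).$$

*Proof.* Let $\Pi_{t,c}$ and $\Pi_T$ be the orthogonal projectors onto $\mathcal S_{t,c}$ and $\mathcal S_T$. Let $\hat v=\hat w/\|\hat w\|$, with $\hat v=0$ if $\hat w=0$. If $\|\hat w\|\ge2\beta$, then $\|\hat w-w^*\|\ge\beta$. Otherwise,
$$\|\hat w-w^*\|\ge\beta\operatorname{dist}(y,\mathcal S_T)-2\beta\|(I-\Pi_T)O^\top\hat v\| .$$
It therefore suffices to show that $(I-\Pi_T)O^\top\hat v\to0$ in probability. For this we may drop the conditioning on the $W_z$, since the norm of such a GOE matrix tends to $2$ in probability.

*The true experiment.* Reveal $O\mathbf 1$ at the start, so that gradient queries become matrix–vector products. By linearity, and by adding dummy queries, we may assume that each client makes exactly $Q$ queries per round and that the queries to each sample are orthonormal. Order all queries by round, then by client, then by time.

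Consider a query $v$ to sample $z$. Let $R$ project onto the orthogonal complement of the earlier queries to $z$. Because $A_z$ is symmetric, the only new information is $R(\Lambda OD_zO^\top+W_z)v$, where $\Lambda=6/\theta$. Given $O$ and the earlier answers, $RW_zR$ is still a GOE matrix on the range of $R$, with the same variances. This is the usual Gaussian conditioning argument [21]. So the new answer has law
$$\mathcal N\big(\Lambda ROD_zO^\top v,\ (R+vv^\top)/d\big).\tag{3}$$
Let $\mathbb P$ be the joint law of $O$, the algorithm's random seed and these answers.

*A reference experiment.* Define $\mathbb P'$ in the same way, but replace $D_z$ in (3) by $D_z\Pi_{t,c}$ for the queries of client $c$ in round $t$. By invariance,
$$OD_z\Pi_{t,c}O^\top=(O\Pi_{t,c})D_z(O\Pi_{t,c})^\top .$$
A client sees only the earlier rounds and its own answers. Hence, under $\mathbb P'$, a query of client $c$ in round $t$ is a function of $O\Pi_{t,c}$ and of randomness independent of $O$. The same holds for $\hat v$ with $O\Pi_T$.

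Let $v_i$ be the $i$-th query and $\Pi^{(i)}$ its projector, treating $\hat v$ as a final query. Put
$$X_i=d\,\|(I-\Pi^{(i)})O^\top v_i\|^2 .$$
Under $\mathbb P'$, given $O\Pi^{(i)}$ and $v_i$, the rest of $O$ is a uniform isometry into a space of dimension $d'\ge d/2$. For a uniform unit vector $x\in\mathbb R^{d'}$, Jensen's inequality over the radius of a standard Gaussian gives $\mathbb E\exp(\frac{d'}4\sum_{j\le d_0}x_j^2)\le2^{d_0/2}$. Therefore
$$\mathbb E'e^{X_i/8}\le2^{d_0/2}.$$

*Comparison.* Let $\mathrm{KL}_i$ be the divergence $\mathrm{KL}(\mathbb P\,\|\,\mathbb P')$ restricted to $O$, the seed and the first $i$ answers. Then $\mathrm{KL}_0=0$. The Donsker–Varadhan inequality $\mathbb EZ\le\mathrm{KL}+\log\mathbb E'e^Z$ gives
$$\mathbb EX_{i+1}\le8\,\mathrm{KL}_i+4d_0 .$$
The two Gaussian means for the next answer differ by a vector in the range of $R$ of squared norm at most $\Lambda^2X_{i+1}/d$. Their common covariance is at least $R/d$. So the chain rule gives
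$$\mathrm{KL}_{i+1}\le\mathrm{KL}_i+\tfrac12\Lambda^2\,\mathbb EX_{i+1}.$$
There are $MTQ$ queries. By induction, every $\mathbb EX_i$ is bounded independently of $d$ and of the algorithm. In particular, $\mathbb E\|(I-\Pi_T)O^\top\hat v\|^2=O(1/d)$. ∎

### D.3 Main Proof

Draw the $p_j$ independently from the distribution $\pi$ of Lemma 5. The pairs $(p_j,\xi^j)$ are then i.i.d. on a finite set. Choose $d_0$ so large that, with probability at least $1/2$, every value has empirical frequency at least half its probability. On this event,
$$\operatorname{dist}(y,\mathcal S_T)^2=\min_{h\in\mathcal H_T}\frac1{d_0}\sum_j\Big(h(\xi^j)-\frac\theta{\theta+p_j}\Big)^2\ge\frac{\epsilon_*}2 .$$
There are finitely many configurations of the pairs. So, for each $Q$ and all large $d$, Lemma 6 shows that every algorithm has mean squared error at least $\beta^2\epsilon_*/8$ on average over the $p_j$ and $O$. Some fixed choice of the $p_j$ and $O$ is at least as hard. Since $\theta\ge1/(8H_MT^2)$ and $T\sqrt{H_M\theta}\le1+2T\sqrt{H_M/\kappa}$, we obtain
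$$\mathcal R_T\ge\frac{\sigma^2}{C\mu^2H_MT^2}\,e^{-CT\sqrt{H_M/\kappa}} .$$

For the statistical term, take $d=1$, $A_z=\mu$ and $b_z\sim\mathcal N(\mu w^*,\sigma^2)$, with $w^*=\pm\sigma/(2\mu\sqrt{nM})$. The two laws of the full dataset have KL divergence $1/2$, and hence total variation distance at most $1/2$. Le Cam's two-point argument gives $\mathcal R_T\ge\sigma^2/(C\mu^2nM)$. The larger of the two lower bounds is at least half their sum. ∎

## E Proof of Corollary 1

Let $T_*=\sqrt{\kappa/H_M}\,\log M$, which has the order stated in the corollary. Let $C$ be the constant of Theorem 2.

For large $M$, the choice $T=\lceil CT_*\rceil$ satisfies $T^3\le M$, because $\kappa\le\sqrt M$. The upper bound then gives $\mathcal R_T\le2C\sigma^2/(\mu^2nM)$. Set $C_0=2C$.

If $T\le T_*/(4C)$, then $H_MT^2\le\sqrt M\log^2M$, and the lower bound gives
$$\mathcal R_T\ge\frac{\sigma^2}{C\mu^2M^{3/4}\log^2M}.$$
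This exceeds $C_0\sigma^2/(\mu^2nM)$ for large $M$. ∎
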